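\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ep}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[The stepsize range of the gradient-push algorithm]{The full range of constant stepsizes for the gradient-push algorithm with convex local costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The gradient-push algorithm lets $n$ agents on a directed graph minimize the average $f$ of their $L_k$-smooth local costs $f_k$. Choi, Choi and Kim proved linear convergence to an $O(\alpha)$-neighborhood of the minimizer when the local costs are strongly convex or convex quadratic. Their stepsizes lie below $\alpha_0=\min_k 2n\pi_k/L_k$, where $\pi$ is the Perron vector of the mixing matrix. We treat all convex local costs with a $\mu$-strongly convex average, and we determine the critical stepsize $\alpha_*$ of this class for every mixing matrix. Below $\alpha_*$ the iterates approach a neighborhood of radius $O(\alpha/\sqrt{\mu})$ linearly, and this order is optimal. Above $\alpha_*$ they diverge exponentially for some strongly convex local costs. We have $\alpha_*>\alpha_0$ unless the $L_k$ are proportional to the $\pi_k$, and we find the best lower bound for $\alpha_*$ in terms of $\pi$, the $L_k$ and the mixing rate. With the usual weights and equal smoothness constants, $\alpha_*/\alpha_0$ can be of order $n$.
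\end{abstract}

\maketitle

\section{Introduction}\label{sec-1}

We study the distributed problem
\begin{equation}\label{eq-prob}
\min_{x\in\R^d} f(x)=\frac1n\sum_{k=1}^n f_k(x),
\end{equation}
in which each of $n\ge2$ agents holds one cost $f_k$ and sends messages along the edges of a directed graph. The cost $f$ will be strongly convex, and $x_*$ denotes its minimizer.

Such problems arise in sensor networks, control and machine learning, where a link often works in one direction only. For these networks Nedi\'c and Olshevsky \cite{NO1,NO2} combined gradient steps with push-sum averaging \cite{KDG}. With a constant stepsize $\alpha>0$, their gradient-push algorithm starts from $x_k(0)\in\R^d$ and $y_k(0)=1$, and computes for $t\ge1$
\begin{equation}\label{eq-gp}
\begin{aligned}
w_k(t)&=\sum_{j=1}^nW_{kj}x_j(t-1),&\qquad y_k(t)&=\sum_{j=1}^nW_{kj}y_j(t-1),\\
z_k(t)&=w_k(t)/y_k(t),& x_k(t)&=w_k(t)-\alpha\nabla f_k(z_k(t)).
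\end{aligned}
\end{equation}
The weight $W_{kj}\ge0$ is positive exactly when $j=k$ or there is an edge from $j$ to $k$. Three assumptions are in force throughout.

\begin{ass}The graph is strongly connected.\end{ass}
\begin{ass}Every column of $W$ sums to $1$.\end{ass}
\begin{ass}Each $f_k$ is $L_k$-smooth, that is, $\nabla f_k$ is $L_k$-Lipschitz, for given numbers $L_k>0$.\end{ass}

There is a unique positive vector $\pi$ with $W\pi=\pi$ and $\sum_k\pi_k=1$. Put $W^\infty=\pi1_n^\top$, and let $\rho$ be the operator norm of $W-W^\infty$ with respect to $\|v\|_\pi=(\sum_k|v_k|^2/\pi_k)^{1/2}$. It is known that $0\le\rho<1$ \cite[Lemma 1]{XSKK}. We write $L=\max_kL_k$ and $\bar L=\frac1n\sum_kL_k$.

\subsection{New results on the range of the stepsize}
The papers \cite{NO1,NO2} use diminishing stepsizes. For a constant stepsize of order $1/L^2$, Choi, Kim and Yun \cite{CKY} proved linear convergence to an $O(\alpha)$-neighborhood of $x_*$, even for nonconvex local costs. Choi, Choi and Kim \cite{CCK} reached the order $1/L$ for local costs that are all strongly convex or all convex quadratic. In both cases their stepsizes are smaller than
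\[
\alpha_0:=\min_{1\le k\le n}\frac{2n\pi_k}{L_k}.
\]
To our knowledge this is the largest range proved so far for a general $W$. Sharp results are available in neighboring settings: see \cite{C,LM} for decentralized gradient descent and diffusion with symmetric weights, and \cite{TCX} for gradient tracking.

On undirected graphs, decentralized gradient descent is known to work with stepsizes of order $1/L$ for the following larger class of costs \cite{YLY}.

\begin{defn}
For $\mu>0$, let $\F_\mu$ be the class of tuples $(f_1,\dots,f_n)$, in any dimension $d$, such that each $f_k$ is convex and $L_k$-smooth and $f$ is $\mu$-strongly convex.
\end{defn}

The question of the full stepsize range of \eqref{eq-gp} was raised in \cite{CCK}. For this class it takes the following form.

\smallskip
\noindent\textbf{Problem.} Given $W$ and $L_1,\dots,L_n$, which stepsizes guarantee linear convergence to an $O(\alpha)$-neighborhood of $x_*$ for all costs in $\bigcup_{\mu>0}\F_\mu$?
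\smallskip

We show that the answer is an interval, whose endpoint $\alpha_*\in(0,\infty)$ is given by a matrix inequality on the unit circle (Definition \ref{def-star}). To state an explicit bound for it, let $\alpha_\rho$ be the smallest positive solution of
\begin{equation}\label{eq-arho}
\sum_{k=1}^n\frac{\pi_k\,\alpha L_k}{(1+\rho)n\pi_k-\rho\,\alpha L_k}=\frac{2}{1-\rho}.
\end{equation}
We also set $\sigma=(\sum_k\|\nabla f_k(x_*)\|^2)^{1/2}$.

\begin{thm}\label{thm-main}
The following statements hold for every $W$ and all $L_1,\dots,L_n$.
\begin{enumerate}
\item Let $0<\bar\alpha<\alpha_*$. There are $C,c>0$, depending only on $W$, the $L_k$ and $\bar\alpha$, such that
\begin{equation}\label{eq-main}
\|z(t)-1_n\otimes x_*\|\le C\exp(-c\alpha\mu t)\,\|x(0)-1_n\otimes x_*\|+C\alpha\sigma\sqrt{L/\mu}
\end{equation}
for all $\alpha\in(0,\bar\alpha]$, $\mu>0$, costs in $\F_\mu$, initial data $x(0)$ and $t\ge1$.
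\item Let $\alpha>\alpha_*$. There are a dimension $d$, strongly convex $L_k$-smooth costs $f_k$ with a common minimizer, and initial data for which every $\|z_k(t)\|$ tends to infinity exponentially fast.
\item We have $\alpha_*\ge\alpha_\rho\ge\alpha_0$. The second inequality is strict unless all ratios $L_k/\pi_k$ are equal. The first is an equality when $W=\rho I+(1-\rho)\pi1_n^\top$.
\item Let $W\ne W^\infty$. There is $c'>0$, depending only on $W$ and the $L_k$, such that for every small $\mu>0$ some quadratic costs in $\F_\mu$ satisfy
\[
\lim_{t\to\infty}\|z(t)-1_n\otimes x_*\|\ge c'\alpha\sigma\sqrt{L/\mu}>0
\]
for all $\alpha\in(0,\alpha_*)$ and all initial data.
\end{enumerate}
\end{thm}

Parts (1) and (3) contain both cases of \cite[Theorem 1.2]{CCK}, and they enlarge both the class of costs and the range of stepsizes. By part (3), no bound in terms of $\pi$, $\rho$ and the $L_k$ alone can exceed $\alpha_\rho$. For $\rho=0$ this bound equals $2/\bar L$, the threshold of centralized gradient descent. If the $L_k$ are equal, then $\alpha_*>\alpha_0$ whenever $W$ is not doubly stochastic. The radius in \cite[Theorem 2.6]{CCK} contains a factor of size at least $L/\mu$. In \eqref{eq-main} the factor is $\sqrt{L/\mu}$, which is optimal by part (4). Table \ref{tab-1} compares the results.

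\begin{table}[ht]
\centering\small
\begin{tabular}{|c|c|c|}\hline
Ref. & Local costs & Stepsize\\\hline
\cite{CKY} & possibly nonconvex & $\alpha\le c/L^2$\\\hline
\cite{CCK} & $\mu_k$-strongly convex & $\alpha\le\min_k 2n\pi_k/(L_k+\mu_k)$\\\hline
\cite{CCK} & convex quadratic & $\alpha<\alpha_0$\\\hline
Theorem \ref{thm-main} & convex & $\alpha<\alpha_\rho$, sharp given $\pi$, $\rho$, $L_k$\\\hline
Theorem \ref{thm-main} & convex & $\alpha<\alpha_*$, sharp given $W$, $L_k$\\\hline
\end{tabular}
\medskip
\caption{Stepsizes that give linear convergence to an $O(\alpha)$-neighborhood of $x_*$. In every row the $f_k$ are smooth and $f$ is strongly convex.}\label{tab-1}
\end{table}

We make no claim at the single value $\alpha=\alpha_*$, and we do not compute $C$ and $c$. The threshold is a worst case over the class, and the dimension in part (2) may depend on $\alpha$. Particular costs may tolerate larger stepsizes.

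\subsection{Relation to multiplier methods}
As in \cite{CCK}, we regard \eqref{eq-gp} as a perturbation of the limiting iteration in which $y(t)$ is replaced by $n\pi$. On our class this iteration need not be a contraction (Remark \ref{rem-nc}). We analyze it with the multipliers of O'Shea, Zames and Falb \cite{OY,ZF,WB} and the homotopy argument of Megretski and Rantzer \cite{MR}. Such tools were applied to optimization algorithms in \cite{LRP}, and to decentralized ones in \cite{H}, among others.

The work closest to part (2) is that of Kharitenko and Scherer \cite{KS}. For a stable scalar linear system with one nonlinearity, they proved that the multiplier test is necessary for a gain bound that is uniform in the dimension. We take from them the use of duality at the roots of unity. Rotation-invariant counterexamples also appear in \cite{GTD}. In dimension one the test is not necessary in general \cite{Kh}.

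The result of \cite{KS} does not cover \eqref{eq-gp}. Here the linear part has a pole at $1$, there are $n$ different nonlinearities, and the weights $y(t)$ vary in time. Moreover, part (1) needs estimates that are uniform as $\alpha\mu\to0$ with only the average cost strongly convex, and part (2) needs an unbounded trajectory of the algorithm itself.

Section \ref{sec-2} defines $\alpha_*$ and states the intermediate theorems. Section \ref{sec-3} treats the limiting iteration. Convergence is proved in Section \ref{sec-4} and divergence in Section \ref{sec-5}. Section \ref{sec-6} estimates $\alpha_*$, and Section \ref{sec-7} gives an example.

\medskip
\noindent\textbf{Notation}
\begin{itemize}
\item We set $p_k=n\pi_k$, $D=\diag(p_k)$, $\Lambda=\diag(L_k)$, $Y(t)=\diag(y_k(t))$ and $V=W-W^\infty$. Then $VW^\infty=W^\infty V=0$.
\item Vectors in $\R^{nd}$ have blocks $x_k\in\R^d$ and the Euclidean norm. We write $\bar x=\frac1n\sum_kx_k$. An $n\times n$ matrix $A$ acts as $A\otimes I_d$, and a $d\times d$ matrix acts on each block.
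\item $\nabla F(x)=(\nabla f_k(x_k))_k$, and likewise $\nabla\Psi(x)=(\nabla\psi_k(x_k))_k$. A tuple $(\psi_k)$ is \emph{centered} if $\psi_k(0)=0$ and $\nabla\psi_k(0)=0$ for all $k$.
\item $\T$ is the unit circle. For a square matrix, $\re A=(A+A^*)/2$, and $\succeq$ is the semidefinite order.
\item For sequences, $\|\cdot\|_p$ is the norm of $\ell^p(\Z)$ and $\ip{\cdot}{\cdot}_2$ is the inner product of $\ell^2(\Z)$. Sequences indexed by $t\ge0$ are extended by zero.
\end{itemize}

\section{Convergence and divergence results}\label{sec-2}

We first recall the theorem that is being improved.

\begin{thm}[{\cite[Theorem 1.2]{CCK}}]
Assume either that each $f_k$ is $\mu_k$-strongly convex and $\alpha\le\min_k2n\pi_k/(L_k+\mu_k)$, or that each $f_k$ is a convex quadratic, $f$ is strongly convex and $\alpha\le\min_k2n\pi_k/(L_k+\ep)$ for a fixed $\ep>0$. Then every $z_k(t)$ converges linearly to an $O(\alpha)$-neighborhood of $x_*$.
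\end{thm}

\begin{rem}\label{rem-nc}
The proof in \cite{CCK} shows that $T_\alpha(w)=W(w-\alpha\nabla F(D^{-1}w))$ is a contraction. On $\F_\mu$ this can fail for every $\alpha$ and every norm. Let $n=2$, $d=1$, $W_{11}=W_{22}=3/4$, $f_1(x)=\frac12\max(x,0)^2+x$ and $f_2(x)=f_1(-x)$. Then $f(x)=x^2/4$, but $(s-\alpha,s+\alpha)$ is a fixed point of $T_\alpha$ for all $|s|\le\alpha$.
\end{rem}

In matrix form, \eqref{eq-gp} reads
\begin{equation}\label{eq-mat}
x(t)=Wx(t-1)-\alpha\nabla F(z(t)),\qquad z(t)=Y(t)^{-1}Wx(t-1).
\end{equation}
Since $y_k(t)>0$ and $y(t)-n\pi=V^t1_n$ for $t\ge1$, there is $C_W>0$ such that
\begin{equation}\label{eq-y}
\|Y(t)^{-1}-D^{-1}\|\le C_W\rho^t\qquad(t\ge1).
\end{equation}
When $Y(t)$ is replaced by $D$, the transfer matrix from $-\alpha\nabla F(z)$ to $z$ is
\begin{equation}\label{eq-K}
K(\lambda)=D^{-1}(\lambda I-W)^{-1}W=\frac{1_n1_n^\top}{n(\lambda-1)}+K_0(\lambda),
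\end{equation}
where $K_0(\lambda)=D^{-1}(\lambda I-V)^{-1}V$ has no pole in $|\lambda|\ge1$. Note that $\re\frac1{\lambda-1}=-\frac12$ on $\T\setminus\{1\}$. We put
\[
H_\beta(\lambda)=\Lambda^{-1}+\beta K(\lambda).
\]

\begin{defn}\label{def-star}
A \emph{multiplier} is a function $M=\diag(M_1,\dots,M_n)$ on $\T$ with
\[
M_k(\lambda)=c_{k0}+\sum_{m\in\Z\setminus\{0\}}c_{km}(1-\lambda^m),\qquad c_{k0}>0,\quad c_{km}\ge0,\quad\sum_mc_{km}<\infty.
\]
A number $\beta>0$ is \emph{admissible} if some multiplier satisfies
\begin{equation}\label{eq-fdi}
\re\big(M(\lambda)H_\beta(\lambda)\big)\succeq0\qquad\text{for all }\lambda\in\T\setminus\{1\}.
\end{equation}
We define $\alpha_*$ as the supremum of the admissible numbers.
\end{defn}

The first theorem concerns the limiting iteration with two inputs $\xi$ and $\delta$. It starts from $e(-1)=0$ and is given for $t\ge0$ by
\begin{equation}\label{eq-sys}
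\begin{gathered}
e(t)=We(t-1)-\alpha g(t)+\xi(t),\\
g(t)=\nabla\Psi(u(t)),\qquad u(t)=D^{-1}We(t-1)+\delta(t).
\end{gathered}
\end{equation}
In the next two theorems and their proofs we fix $\bar\alpha<\alpha_*$. The letters $C$ and $c$ denote positive constants that depend only on $W$, the $L_k$ and $\bar\alpha$, and they may change from line to line.

\begin{thm}\label{thm-gain}
Let $\alpha\in(0,\bar\alpha]$ and let $(\psi_k)\in\F_\mu$ be centered. For $\xi\in\ell^1$ and $\delta\in\ell^2$, the solution of \eqref{eq-sys} satisfies
\[
\|e\|_\infty^2+\alpha\mu\|e\|_2^2\le C\big(\|\xi\|_1^2+\alpha\|\delta\|_2^2\big).
\]
\end{thm}

From this we obtain an exponential estimate with the true weights $Y(t)$.

\begin{thm}\label{thm-iss}
Let $\alpha\in(0,\bar\alpha]$, let $(\psi_k)\in\F_\mu$ be centered, and let $t_0\ge0$. Suppose that for all $t>t_0$
\begin{equation}\label{eq-pert}
e(t)=We(t-1)-\alpha\nabla\Psi\big(Y(t)^{-1}We(t-1)+\eta(t)\big),\qquad\|\eta(t)\|\le b.
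\end{equation}
Then for all $t\ge t_0$
\[
\|e(t)\|\le C\exp(-c\alpha\mu(t-t_0))\,\|e(t_0)\|+Cb\sqrt{L/\mu}.
\]
\end{thm}

Above $\alpha_*$, the limiting iteration has a solution of the form $r^tU^tX$ with $r>1$.

\begin{thm}\label{thm-spiral}
Let $\alpha>\alpha_*$. There are a dimension $d$, an orthogonal $d\times d$ matrix $U$, numbers $r>1$ and $\kappa>0$, vectors $X,Z\in\R^{nd}$ with every $Z_k\ne0$, and $\kappa$-strongly convex, $(L_k-\kappa)$-smooth functions $\psi_k$ such that
\begin{gather}
\psi_k(sU^mv)=s^2\psi_k(v)\qquad(s\ge0,\ m\in\Z,\ v\in\R^d),\label{eq-hom}\\
WX=rUDZ,\qquad X=DZ-\alpha\nabla\Psi(Z).\label{eq-spiral}
\end{gather}
\end{thm}

The last theorem gives explicit information on $\alpha_*$.

\begin{thm}\label{thm-eval}\mbox{}
\begin{enumerate}
\item We have $\displaystyle\alpha_0\le\alpha_\rho\le\alpha_*\le\min_k\frac{4n\pi_k}{W_{kk}L_k}$.
\item If all ratios $L_k/\pi_k$ are equal, then $\alpha_*=\alpha_0$. Otherwise $\alpha_\rho>\alpha_0$.
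\item If $W_{ij}\pi_j=W_{ji}\pi_i$ for all $i,j$ and $W$ has no negative eigenvalue, then
\[
1/\alpha_*=\lambda_{\max}\big(\Lambda D^{-1}(I+W)^{-1}W\big).
\]
In particular, $\alpha_*=\alpha_\rho$ for $W=\rho I+(1-\rho)\pi1_n^\top$.
\end{enumerate}
\end{thm}

These four theorems are proved in Sections \ref{sec-3}, \ref{sec-4}, \ref{sec-5} and \ref{sec-6}, respectively.

\section{Properties of the limiting iteration}\label{sec-3}

In this section we prove Theorem \ref{thm-gain}. Fix an admissible $\beta>\bar\alpha$ and a multiplier $M$ satisfying \eqref{eq-fdi}, and let $c_*=\min_kc_{k0}$. The multiplier acts on sequences by
\[
(Ma)_k(t)=c_{k0}a_k(t)+\sum_{m\ne0}c_{km}\big(a_k(t)-a_k(t+m)\big).
\]
This operator is bounded on $\ell^2$ and on $\ell^\infty$. Under the Fourier transform $\hat a(\lambda)=\sum_ta(t)\lambda^{-t}$ it becomes multiplication by $M(\lambda)$. The following positivity property is classical \cite{ZF,WB,LRP}, and we include its short proof.

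\begin{lem}\label{lem-zf}
Let $(\psi_k)\in\F_\mu$ be centered, $u\in\ell^2$, $g=\nabla\Psi(u)$ and $0\le\theta\le1$. Then
\[
\ip{g}{M(u-\theta\Lambda^{-1}g)}_2\ge(1-\theta)c_*\ip gu_2.
\]
\end{lem}

\begin{proof}
A convex $L_k$-smooth function satisfies
\[
\psi_k(v')\ge\psi_k(v)+\ip{\nabla\psi_k(v)}{v'-v}+\frac1{2L_k}\|\nabla\psi_k(v')-\nabla\psi_k(v)\|^2;
\]
see \cite[Theorem 2.1.5]{N}. Adding the inequalities for the pairs $(u_k(t),0)$ and $(0,u_k(t))$ gives
\begin{equation}\label{eq-coco}
\ip{g_k(t)}{u_k(t)}\ge\|g_k(t)\|^2/L_k.
\end{equation}
Next take $v=u_k(t)$ and $v'=u_k(t+m)$, and sum over $t\in\Z$. The function values are summable and cancel, so
\begin{align*}
\sum_t\ip{g_k(t)}{u_k(t)-u_k(t+m)}&\ge\frac1{2L_k}\sum_t\|g_k(t)-g_k(t+m)\|^2\\
&=\frac1{L_k}\sum_t\ip{g_k(t)}{g_k(t)-g_k(t+m)}.
\end{align*}
Thus every term with $m\ne0$ contributes a nonnegative amount. By \eqref{eq-coco}, the terms with $c_{k0}$ contribute at least $(1-\theta)c_*\ip gu_2$.
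\end{proof}

We next estimate solutions that are already known to be square summable.

\begin{lem}\label{lem-apriori}
Let $\alpha\in(0,\bar\alpha]$, let $(\psi_k)\in\F_\mu$ be centered, and let $\xi,\delta,e\in\ell^2$ satisfy \eqref{eq-sys}. Put
\[
B=\min\{\|\xi\|_2\|e\|_2,\ \|\xi\|_1\|e\|_\infty\},\qquad\Theta=\alpha\|\delta\|_2^2+\|\xi\|_2^2+B.
\]
Then $\|e\|_\infty^2+\alpha\mu\|e\|_2^2\le C\Theta$.
\end{lem}

\begin{proof}
\emph{Step 1: the gradients.} Define
\[
h(t)=We(t-1)-e(t),\qquad q(t)=D^{-1}We(t-1)-\beta^{-1}\Lambda^{-1}h(t).
\]
Since $\hat h=(\lambda^{-1}W-I)\hat e$, we have $K\hat h=-\lambda^{-1}D^{-1}W\hat e$. Hence $\hat q=-\beta^{-1}H_\beta\hat h$ almost everywhere, and Parseval's identity with \eqref{eq-fdi} gives $\ip h{Mq}_2\le0$. By \eqref{eq-sys},
\[
h=\alpha g-\xi,\qquad q=u-\tfrac\alpha\beta\Lambda^{-1}g-\delta+\beta^{-1}\Lambda^{-1}\xi.
\]
Therefore
\[
\alpha\ip g{M(u-\tfrac\alpha\beta\Lambda^{-1}g)}_2\le\alpha\ip g{M(\delta-\beta^{-1}\Lambda^{-1}\xi)}_2+\ip\xi{Mq}_2.
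\]
The definition of $q$ gives $\|q\|_p\le C\|e\|_p$ for $p=2,\infty$, so the last term is at most $CB$. Let $E=\alpha\ip gu_2$. By \eqref{eq-coco} we have $\alpha\|g\|_2^2\le LE$. Lemma \ref{lem-zf} now yields
\[
(1-\bar\alpha/\beta)c_*E\le C\sqrt{\alpha E}\,(\|\delta\|_2+\|\xi\|_2)+CB.
\]
It follows that
\begin{equation}\label{eq-E}
E+\alpha\|g\|_2^2+\|h\|_2^2\le C\Theta.
\end{equation}

\emph{Step 2: the consensus error.} Write $e=n\pi\otimes\bar e+e^\perp$, where $e^\perp=(I-W^\infty)e$. Then
\[
e^\perp(t)=Ve^\perp(t-1)-(I-W^\infty)h(t),
\]
and $\rho<1$ implies $\|e^\perp\|_2\le C\|h\|_2$. Put
\[
\zeta(t)=u(t)-1_n\otimes\bar e(t-1)=D^{-1}We^\perp(t-1)+\delta(t).
\]
By \eqref{eq-E},
\begin{equation}\label{eq-perp}
\|e^\perp\|_2^2+\alpha\|\zeta\|_2^2\le C\Theta.
\end{equation}

\emph{Step 3: the average.} We use the strong convexity of $\frac1n\sum_k\psi_k$, then the smoothness of $\psi_k$ at $u_k(t)$, and then $\psi_k(u_k(t))\le\ip{g_k(t)}{u_k(t)}$. This gives
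\[
\frac{n\mu}2\|\bar e(t-1)\|^2\le\sum_k\psi_k(\bar e(t-1))\le\ip{g(t)}{u(t)}+\|g(t)\|\|\zeta(t)\|+\frac L2\|\zeta(t)\|^2.
\]
Multiply by $\alpha$ and sum over $t$. By \eqref{eq-E} and \eqref{eq-perp} we get $\alpha\mu\|\bar e\|_2^2\le C\Theta$.

Next, $\bar e(t)=\bar e(t-1)-\bar h(t)$ and $\ip{g(t)}{u(t)}\ge0$, so
\begin{align*}
\|\bar e(t)\|^2-\|\bar e(t-1)\|^2&=-\frac2n\ip{1_n\otimes\bar e(t-1)}{\alpha g(t)-\xi(t)}+\|\bar h(t)\|^2\\
&\le C\big(\alpha\|\zeta(t)\|\|g(t)\|+\|e(t-1)\|\|\xi(t)\|+\|h(t)\|^2\big).
\end{align*}
Summing from $t=0$ gives $\|\bar e\|_\infty^2\le C\Theta$. Since $\alpha\mu\le\bar\alpha L$, these two bounds and \eqref{eq-perp} prove the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-gain}]
It suffices to show that $\xi,\delta\in\ell^2$ implies $e\in\ell^2$. Indeed, the theorem then follows from Lemma \ref{lem-apriori}, the bounds $B\le\|\xi\|_1\|e\|_\infty$ and $\|\xi\|_2\le\|\xi\|_1$, and Young's inequality.

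Choose $\nu\in(0,\mu]$ with $\alpha\nu<1$ and $\nu p_k\le L_k$ for all $k$. For $\tau\in[0,1]$ the functions
\[
\psi_k^\tau=\tau\psi_k+(1-\tau)\frac{\nu p_k}2\|\cdot\|^2
\]
form a centered tuple in $\F_\nu$. Call $\tau$ \emph{good} if, for these costs, all inputs $\xi,\delta\in\ell^2$ give $e\in\ell^2$. For $\tau=0$ the system is
\[
e(t)=(1-\alpha\nu)We(t-1)-\alpha\nu D\delta(t)+\xi(t).
\]
The powers of $W$ are bounded, so $0$ is good. By Lemma \ref{lem-apriori} with $B\le\|\xi\|_2\|e\|_2$, there is $\Gamma$, independent of $\tau$, such that $\|e\|_2\le\Gamma(\|\xi\|_2+\|\delta\|_2)$ for every good $\tau$.

Let $\tau$ be good, and let $(e,u)$ solve the system with parameter $\tau'$. Up to any time $T$, it coincides with the solution with parameter $\tau$ and inputs $\delta$ and
\[
\xi'=\xi+\alpha\big(\nabla\Psi^\tau(u)-\nabla\Psi^{\tau'}(u)\big)\mathbf 1_{\{t\le T\}}.
\]
Hence $A_T=\|e\,\mathbf 1_{\{t\le T\}}\|_2$ satisfies
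\[
A_T\le\Gamma\big(\|\xi\|_2+\|\delta\|_2+C|\tau-\tau'|(A_T+\|\delta\|_2)\big).
\]
If $C\Gamma|\tau-\tau'|\le1/2$, then $A_T$ is bounded in $T$, so $\tau'$ is good. After finitely many such steps we find that $1$ is good.
\end{proof}

\section{Convergence of the gradient-push algorithm below $\alpha_*$}\label{sec-4}

In this section we prove Theorem \ref{thm-iss} and deduce parts (1) and (4) of Theorem \ref{thm-main}.

\begin{proof}[Proof of Theorem \ref{thm-iss}]
Let $t_0\le s\le T$. Put $\xi(s)=e(s)$ and
\[
\delta(t)=(Y(t)^{-1}-D^{-1})We(t-1)+\eta(t)\qquad(s<t\le T),
\]
and let $\xi$ and $\delta$ vanish at all other times. The solution of \eqref{eq-sys} with these inputs equals $e$ on $[s,T]$. Theorem \ref{thm-gain} and \eqref{eq-y} give
\[
\|e(T)\|^2+\alpha\mu\sum_{t=s}^T\|e(t)\|^2\le C\big(\|e(s)\|^2+\alpha(T-s)b^2\big)+C\sum_{t=s}^{T-1}\rho^{2t+2}\|e(t)\|^2.
\]
Since $\sum_t\rho^{2t+2}<\infty$, the discrete Gronwall inequality yields $\|e(t)\|^2\le C(\|e(s)\|^2+\alpha(T-s)b^2)$ for $s\le t\le T$. Inserting this in the last sum, we find a constant $C_1$ with
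\begin{equation}\label{eq-window}
\|e(T)\|^2+\alpha\mu\sum_{t=s}^T\|e(t)\|^2\le C_1\big(\|e(s)\|^2+\alpha(T-s)b^2\big).
\end{equation}

Let $J=\lceil2C_1^2/(\alpha\mu)\rceil$, so that $\alpha\mu J\le2C_1^2+\bar\alpha L$. By \eqref{eq-window} with $T=s+J$, some $t\in[s,s+J]$ satisfies
\[
\|e(t)\|^2\le\frac{\|e(s)\|^2}{2C_1}+\frac{C_1b^2}\mu.
\]
Applying \eqref{eq-window} on $[t,s+J]$ gives
\[
\|e(s+J)\|^2\le\tfrac12\|e(s)\|^2+Cb^2/\mu.
\]
Thus $\|e(t_0+iJ)\|^2\le2^{-i}\|e(t_0)\|^2+Cb^2/\mu$ for all $i\ge0$. The intermediate times are covered by \eqref{eq-window}. Since $1/J\ge c\alpha\mu$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}(1)]
Let $G=\nabla F(1_n\otimes x_*)$. Then $\|G\|=\sigma$ and $W^\infty G=0$. The functions
\[
\psi_k(a)=f_k(x_*+a)-f_k(x_*)-\ip{G_k}a
\]
form a centered tuple in $\F_\mu$. The vector $v=(I-V)^{-1}G$ satisfies $W^\infty v=0$, and hence $(I-W)v=G$. Put
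\[
e(t)=x(t)-y(t)\otimes x_*+\alpha v.
\]
Using $y(t)=Wy(t-1)$ in \eqref{eq-mat}, we obtain
\begin{align*}
e(t)&=We(t-1)-\alpha\nabla\Psi(z(t)-1_n\otimes x_*),\\
z(t)-1_n\otimes x_*&=Y(t)^{-1}We(t-1)-\alpha Y(t)^{-1}Wv.
\end{align*}
So \eqref{eq-pert} holds with $t_0=0$ and $b=C\alpha\sigma$. Moreover $\|e(0)\|\le\|x(0)-1_n\otimes x_*\|+C\alpha\sigma$. Theorem \ref{thm-iss}, the second identity above and $\mu\le L$ give \eqref{eq-main}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}(4)]
Since $W\ne W^\infty$, the rank of $W$ is at least two. So there is $v\in\R^n$ such that $\theta=D^{-1}Wv$ satisfies $\sum_k\theta_k=0$ and $\sum_k\theta_k^2=n$. The entries of $G=(I-W)v$ sum to zero, and $G\ne0$ because $v$ is not a multiple of $\pi$.

Let $\ell=\min_kL_k/(n+1)$, $0<\mu\le\ell$ and $\ep=\sqrt{\mu/\ell}$. On $\R^2$ define
\[
f_k(a_1,a_2)=\frac\ell2(a_1+\ep\theta_ka_2)^2+G_ka_1.
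\]
Each $f_k$ is convex and $L_k$-smooth, and $f(a)=\frac\ell2a_1^2+\frac\mu2a_2^2$. Thus the costs lie in $\F_\mu$, $x_*=0$ and $\sigma=\|G\|$.

Put $x_k^\alpha=(-\alpha v_k,\alpha p_k/\ep)$ and $z^\alpha=D^{-1}Wx^\alpha$. Then $z_k^\alpha=(-\alpha\theta_k,\alpha/\ep)$ and $\nabla f_k(z_k^\alpha)=(G_k,0)$, so
\[
x^\alpha=Wx^\alpha-\alpha\nabla F(z^\alpha).
\]
Consequently $e(t)=x(t)-x^\alpha$ satisfies \eqref{eq-pert}, where $\psi_k$ is the quadratic part of $f_k$ and $\eta(t)=(Y(t)^{-1}-D^{-1})Wx^\alpha\to0$. Applying Theorem \ref{thm-iss} with arbitrarily large $t_0$ shows that $e(t)\to0$. Hence $z(t)\to z^\alpha$, and $\|z^\alpha\|\ge\alpha\sqrt{\ell/\mu}$. The claim holds with $c'=\sqrt{\ell/L}/\|G\|$.
\end{proof}

\begin{rem}
The order $\alpha\mu$ of the exponent in \eqref{eq-main} is also optimal as $\mu\to0$. Take $d=1$, $f_k(a)=\mu p_ka^2/2$ and $x(0)=1_n$, and let $C_2=\sup_{k,t}p_k/y_k(t)$. If $C_2\alpha\mu<1$, induction gives $z_k(t)\ge(1-C_2\alpha\mu)^{t-1}$.
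\end{rem}

\section{Divergence of the gradient-push algorithm above $\alpha_*$}\label{sec-5}

In this section we prove Theorem \ref{thm-spiral} and part (2) of Theorem \ref{thm-main}. We begin by relating \eqref{eq-fdi} to finite-dimensional conditions.

Let $\Omega_N$ be the set of $N$-th roots of unity, and let
\[
I_N=\{m\in\Z:-N/2<m\le N/2,\ m\ne0\}.
\]
An \emph{$N$-mode} is a pair $(\omega,v)\in\Omega_N\times(\C^n\setminus\{0\})$ such that $1_n^\top v=0$ if $\omega=1$. For modes with $\omega=1$ we use the convention $K(1)=K_0(1)$, and we define $H_\beta(1)$ accordingly. We say that $\beta$ satisfies condition $(C_N)$ if there are $c_0,c_{km}\ge0$ such that the diagonal matrix with entries $M_k(\lambda)=c_0+\sum_{m\in I_N}c_{km}(1-\lambda^m)$ obeys
\begin{equation}\label{eq-CN}
\re\big(v^*M(\omega)H_\beta(\omega)v\big)>0\qquad\text{for all $N$-modes }(\omega,v).
\end{equation}
The modes with $\omega=1$ force $c_0>0$.

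\begin{lem}\label{lem-compact}
If $\beta$ satisfies $(C_N)$ for all $N$, then every $\beta'\in(0,\beta)$ is admissible.
\end{lem}

\begin{proof}
\emph{Step 1: a weak limit.} Write the function given by $(C_N)$ as
\[
M_k^N(\lambda)=s_k^N-\sum_{m\in I_N}c_{km}^N\lambda^m,
\]
and scale it so that $\sum_ks_k^N=1$. Then $|M_k^N|\le2$ on $\T$. Along a subsequence, $s_k^N\to s_k$ and $c_{km}^N\to c_{km}$ for all $k$ and $m\ne0$. We have $\sum_ks_k=1$, and $\sum_{m\ne0}c_{km}\le s_k$ by Fatou's lemma. Let $M_k^\infty(\lambda)=s_k-\sum_{m\ne0}c_{km}\lambda^m$. Along the subsequence,
\[
\frac1N\sum_{\omega\in\Omega_N}M_k^N(\omega)\varphi(\omega)\longrightarrow\int_\T M_k^\infty\varphi,
\]
where the integral is taken with respect to normalized arc length. This holds for $\varphi(\lambda)=\lambda^m$ by orthogonality, and then for every continuous $\varphi$ by density.

Take $\varphi=\chi\,\overline{v_k}\,(H_\beta v)_k$, where $v\in\C^n$ and $\chi\ge0$ is continuous and vanishes near $1$. Summing over $k$ and using \eqref{eq-CN}, we get $\int\chi\re(v^*M^\infty H_\beta v)\ge0$. By continuity,
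\begin{equation}\label{eq-limit}
\re(M^\infty H_\beta)\succeq0\qquad\text{on }\T\setminus\{1\}.
\end{equation}

\emph{Step 2: the limit degenerates at finitely many points only.} Suppose $s_k=0$ for some $k$. Then $M_k^\infty\equiv0$, so the $(k,k)$ entry in \eqref{eq-limit} vanishes. The $(j,k)$ entries $\frac\beta2M_j^\infty K_{jk}$ must then vanish for $j\ne k$. Each $K_{jk}$ is a nonzero rational function, since it has a pole at $1$. Hence $M_j^\infty\equiv0$ for all $j$, which contradicts $\sum_js_j=1$. So every $s_k$ is positive. The formula
\[
\re M_k^\infty(\lambda)=\Big(s_k-\sum_{m\ne0}c_{km}\Big)+\sum_{m\ne0}c_{km}(1-\re\lambda^m)
\]
now shows that there is $N$ such that all $\re M_k^\infty$ are positive on $\T\setminus\Omega_N$. We fix this $N$.

\emph{Step 3: correction near $\Omega_N$.} Write $\Phi_M=\re(MH_{\beta'})$ on $\T\setminus\{1\}$. We have
\[
H_{\beta'}=\frac{\beta'}\beta H_\beta+\Big(1-\frac{\beta'}\beta\Big)\Lambda^{-1}.
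\]
Therefore $\Phi_{M^\infty}$ is positive semidefinite on $\T\setminus\{1\}$ and positive definite on $\T\setminus\Omega_N$. The same identity shows that $M^N$ satisfies \eqref{eq-CN} with $\beta'$ in place of $\beta$.

Suppose $M=c_0I+(\lambda-1)P(\lambda)$, where $c_0$ is real and $P$ is a diagonal Laurent polynomial. By \eqref{eq-K},
\[
\Phi_M=\re\Big(M(\Lambda^{-1}+\beta'K_0)+\frac{\beta'}nP1_n1_n^\top\Big)-\frac{c_0\beta'}{2n}1_n1_n^\top,
\]
which extends continuously to $\lambda=1$. For $M=M^N$, this extension is positive definite on $\Omega_N\setminus\{1\}$, and its value at $1$ is positive definite on $\{v:1_n^\top v=0\}$. For $M=(1-\lambda^{-N})I$, it vanishes on $\Omega_N\setminus\{1\}$ and equals $\frac{N\beta'}n1_n1_n^\top$ at $1$.

Let $M'=M^N+b(1-\lambda^{-N})I$. For large $b$, the matrix $\Phi_{M'}$ is positive definite at every point of $\Omega_N$, and so on an open set $O\supset\Omega_N$. On the compact set $\T\setminus O$, the matrix $\Phi_{M^\infty}$ is uniformly positive definite and $\Phi_{M'}$ is bounded. Hence, for large $A$, the multiplier $M'+AM^\infty$ satisfies \eqref{eq-fdi} with $\beta'$.
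\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-spiral}]
Fix $\beta\in(\alpha_*,\alpha)$. By Lemma \ref{lem-compact}, $\beta$ violates $(C_N)$ for some $N$.

\emph{Step 1: a periodic orbit.} For an $N$-mode, let $a(\omega,v)$ be the real vector with entries
\[
\re(v^*H_\beta(\omega)v),\qquad\re\big((1-\omega^m)\overline{v_k}(H_\beta(\omega)v)_k\big)\quad(1\le k\le n,\ m\in I_N).
\]
The left side of \eqref{eq-CN} is the inner product of $a(\omega,v)$ with $(c_0,(c_{km}))$. The convex hull of the vectors $a(\omega,v)$ with $\|v\|=1$ is compact. If it were disjoint from the nonpositive orthant, strict separation would give nonnegative coefficients satisfying \eqref{eq-CN}. Since $a$ is quadratic in $v$, there are therefore $N$-modes $(\omega_j,g^j)$, $1\le j\le J$, with
\begin{equation}\label{eq-dual}
\sum_ja(\omega_j,g^j)\le0\qquad\text{entrywise}.
\end{equation}

Let $x^j=-\alpha(I-\omega_j^{-1}W)^{-1}g^j$ if $\omega_j\ne1$, and $x^j=-\alpha(I-V)^{-1}g^j$ if $\omega_j=1$. In the second case $W^\infty x^j=0$. With $z^j=-\alpha K(\omega_j)g^j$, we have in both cases
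\begin{equation}\label{eq-cycle}
Wx^j=\omega_jDz^j,\qquad x^j=Dz^j-\alpha g^j.
\end{equation}
For each agent $k$ form the vector $g_k=(g_k^j)_j\in\C^J$, and likewise $x_k$ and $z_k$. We regard $\C^J$ as a real space with inner product $\ip v{v'}=\re(v^*v')$. Then $U=\diag(\omega_j)$ is orthogonal and $U^N=I$.

Put $\ell_k=\beta L_k/\alpha<L_k$. Since $z^j-\frac\alpha\beta\Lambda^{-1}g^j=-\frac\alpha\beta H_\beta(\omega_j)g^j$, inequality \eqref{eq-dual} says that
\[
\sum_k\ip{g_k}{z_k-g_k/\ell_k}\ge0,\qquad\ip{g_k}{(I-U^m)(z_k-g_k/\ell_k)}\ge0
\]
for all $k$ and all $m\in\Z$. Fix $\ell_k'\in(\ell_k,L_k)$. For the rest of the proof write
\[
u_k=z_k-g_k/\ell_k',\qquad s_k=\ip{g_k}{u_k}.
\]
The $g_k$ are not all zero, so $\sum_ks_k>0$. Using $\ip{g_k}{(I-U^m)g_k}=\frac12\|g_k-U^mg_k\|^2$ and replacing $m$ by $-m$, we also get
\begin{equation}\label{eq-strict}
\ip{g_k-U^mg_k}{u_k}>0\qquad\text{whenever }U^mg_k\ne g_k.
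\end{equation}
This property involves only the coordinates $j$ with $\omega_j\ne1$.

\emph{Step 2: making every $s_k$ positive.} Let $\bar s=\frac1n\sum_ks_k>0$. Add one coordinate $j=0$ with $\omega_0=1$ and
\[
g^0=\ep(\bar s-s_k)_k,\qquad x^0=\ep^{-1}n\pi-\alpha(I-V)^{-1}g^0,\qquad z^0=D^{-1}Wx^0.
\]
Since $1_n^\top g^0=0$, equations \eqref{eq-cycle} hold for $j=0$. Moreover $z^0=\ep^{-1}1_n+O(\ep)$. The new value of $s_k$ is thus $s_k+(\bar s-s_k)+O(\ep^2)$. We fix $\ep>0$ so small that all new values are positive. Property \eqref{eq-strict} is unaffected.

\emph{Step 3: making the orbit grow.} For small $\nu>0$ put $r=1+\nu$, and replace \eqref{eq-cycle} by
\begin{equation}\label{eq-grow}
Wx^j=r\omega_jDz^j,\qquad x^j=Dz^j-\alpha(g^j+\nu Dz^j).
\end{equation}
If $\omega_j\ne1$, we keep $g^j$ and solve for $x^j$ and $z^j$. This is possible because $I-\frac{1-\alpha\nu}{r\omega_j}W$ is invertible for small $\nu$. If $\omega_j=1$, we keep $x^j$, obtain $z^j$ from the first equation, and obtain $g^j$ from the second.

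The solutions depend continuously on $\nu$, and the vectors $g_k-U^mg_k$ do not change. Hence the finitely many strict inequalities $s_k>0$ and \eqref{eq-strict} persist. We can therefore fix $\nu>0$ such that, for all $k$, we have $\ell_k'+\nu p_k<L_k$ and
\begin{equation}\label{eq-max}
s_k=\max_m\ip{U^mg_k}{u_k}>0.
\end{equation}

\emph{Step 4: the costs.} Define the convex functions
\[
\phi_k(v)=\frac1{2s_k}\max_m\big(\max\{\ip{U^mg_k}v,0\}\big)^2.
\]
By \eqref{eq-max}, $\phi_k(u_k)=s_k/2$. The term $m=0$ gives
\[
\phi_k(v)\ge\ip{g_k}v-s_k/2=\phi_k(u_k)+\ip{g_k}{v-u_k},
\]
so $g_k\in\partial\phi_k(u_k)$. The Moreau envelope
\[
\chi_k(v)=\min_{v'}\Big\{\phi_k(v')+\frac{\ell_k'}2\|v-v'\|^2\Big\}
\]
is convex and $\ell_k'$-smooth. For $v=z_k=u_k+g_k/\ell_k'$ the minimum is attained at $u_k$, so $\nabla\chi_k(z_k)=g_k$.

Let $\psi_k=\chi_k+\frac{\nu p_k}2\|\cdot\|^2$. These functions are $\kappa$-strongly convex and $(L_k-\kappa)$-smooth for some $\kappa>0$, and they inherit \eqref{eq-hom} from $\phi_k$. With $X=(x_k)_k$ and $Z=(z_k)_k$, equations \eqref{eq-grow} become \eqref{eq-spiral}. Finally $z_k\ne0$, because $\ip{g_k}{z_k}\ge s_k>0$.
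\end{proof}

The solution $r^tU^tX$ need not attract nearby trajectories, and the algorithm starts from $y(0)=1_n$ instead of $n\pi$. We now modify the costs so that the algorithm follows this solution exactly from some time on.

\begin{proof}[Proof of Theorem \ref{thm-main}(2)]
Take the objects of Theorem \ref{thm-spiral}. Put $G=\nabla\Psi(Z)$ and $\eta_k(t)=p_k/y_k(t)$, so that $\eta_k(t)\to1$.

In $\R^d$ and in $\R^{d+1}$, fix a smooth function $\vartheta$ that has compact support in the open unit ball and equals $1$ near the origin. We call
\[
v\mapsto\ip q{v-v_0}\,\vartheta\big((v-v_0)/R\big)
\]
the \emph{bump} with center $v_0$, radius $R$ and slope $q$. Its gradient at $v_0$ is $q$. Its Hessian has norm at most $C_0\|q\|/R$, where $C_0$ depends only on $\vartheta$. Let $\theta=\frac{r-1}{4(r+1)}$, and choose $T\ge1$ such that for all $k$ and all $t>T$
\begin{equation}\label{eq-T}
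|1-\eta_k(t)|\le\theta,\qquad\frac{C_0|1-\eta_k(t)|\,\|G_k\|}{\theta\|Z_k\|}\le\frac\kappa3.
\end{equation}

\emph{Step 1: the target trajectory.} For $\ep>0$, let $x'(t)=0$ if $t<T$ and $x'(t)=\ep r^tU^tX$ if $t\ge T$. Define
\[
z'(t)=Y(t)^{-1}Wx'(t-1),\qquad g'(t)=\alpha^{-1}\big(Wx'(t-1)-x'(t)\big).
\]
Then $z'(t)=0$ for $t\le T$, $g'(t)=0$ for $t<T$, and $g'(T)=-\ep\alpha^{-1}r^TU^TX$. For $t>T$, \eqref{eq-spiral} and \eqref{eq-hom} give
\[
z_k'(t)=\ep\eta_k(t)r^tU^tZ_k,\qquad g_k'(t)=\ep r^tU^tG_k,\qquad\nabla\psi_k(z_k'(t))=\eta_k(t)g_k'(t).
\]

For each $t>T$, add to $\psi_k$ the bump with center $z_k'(t)$, radius $\theta\ep r^t\|Z_k\|$ and slope $(1-\eta_k(t))g_k'(t)$. By \eqref{eq-T}, its support lies in the annulus
\[
1-2\theta\le\frac{\|v\|}{\ep r^t\|Z_k\|}\le1+2\theta.
\]
These annuli are disjoint, since $1+2\theta<r(1-2\theta)$. They are locally finite and avoid the origin. By \eqref{eq-T}, the resulting function $\tilde\psi_k$ is $\frac23\kappa$-strongly convex and $(L_k-\frac23\kappa)$-smooth for every $\ep$. It satisfies $\nabla\tilde\psi_k(0)=0$ and
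\begin{equation}\label{eq-match}
\nabla\tilde\psi_k(z_k'(t))=g_k'(t)\qquad\text{for all }t\ge1,\ t\ne T.
\end{equation}

\emph{Step 2: a coordinate that identifies the time $T$.} Let $0<\gamma<\min_kL_k$ with $\alpha\gamma<\inf_{k,t}y_k(t)$. Run \eqref{eq-gp} in dimension one, with all costs equal to $\frac\gamma2s^2$ and initial data $1_n$. Denote the iterates by $x''(t)$ and $z''(t)$. Then
\[
z''(1)=1_n,\qquad z''(t+1)=Y(t+1)^{-1}W(Y(t)-\alpha\gamma I)z''(t).
\]
The matrix $Y(t+1)^{-1}WY(t)$ is row stochastic and $y_k(t)\le n$. Hence
\[
0<z_k''(t)\le(1-\alpha\gamma/n)^{t-1}.
\]
Also, $z_k''(t)$ is a polynomial in $\gamma$ of degree exactly $t-1$, because $W$ maps positive vectors to positive vectors. Excluding countably many values of $\gamma$, we may thus assume that $z_k''(t)\ne z_k''(T)$ for all $k$ and all $t\ne T$. Since $z_k''(t)\to0$, the numbers
\[
R_k=\inf_{t\ne T}|z_k''(t)-z_k''(T)|
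\]
satisfy $0<R_k\le z_k''(T)$. Neither $\gamma$ nor $R_k$ depends on $\ep$.

\emph{Step 3: the final costs.} On $\R^d\times\R$ let
\[
f_k(v,s)=\tilde\psi_k(v)+\frac\gamma2s^2+b_k(v,s),
\]
where $b_k$ is the bump with center $(0,z_k''(T))$, radius $R_k$ and slope $(g_k'(T),0)$. The Hessian of $b_k$ is $O(\ep)$. So, for small $\ep$, the cost $f_k$ is strongly convex and $L_k$-smooth.

The support of $b_k$ contains neither the origin nor any point $(z_k'(t),z_k''(t))$ with $t\ne T$. Hence $\nabla f_k(0)=0$. Together with \eqref{eq-match}, we also obtain
\[
\nabla f_k\big(z_k'(t),z_k''(t)\big)=\big(g_k'(t),\gamma z_k''(t)\big)\qquad\text{for all }t\ge1.
\]
By induction, the algorithm started from $x_k(0)=(0,1)$ produces $x_k(t)=(x_k'(t),x_k''(t))$. Therefore $\|z_k(t)\|\ge\ep(1-\theta)r^t\|Z_k\|$ for all $k$ and all $t>T$.
\end{proof}

\section{Estimates for the critical stepsize $\alpha_*$}\label{sec-6}

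In this section we prove Theorem \ref{thm-eval}, which completes the proof of Theorem \ref{thm-main}. The lower bounds use the multiplier $M=I$ and the following lemma.

\begin{lem}\label{lem-lower}
For $\lambda\in\T\setminus\{1\}$ we have $\re K(\lambda)\succeq-Q_\rho$, where
\[
Q_\rho=\frac\rho{1+\rho}D^{-1}+\frac{1-\rho}{2n(1+\rho)}1_n1_n^\top.
\]
\end{lem}

\begin{proof}
Let $q=(\sqrt{\pi_k})_k$ and $A=\lambda^{-1}D^{-1/2}VD^{1/2}$. Then $\|q\|=1$, $\|A\|=\rho$ and $Aq=A^*q=0$. By \eqref{eq-K},
\[
D^{1/2}K(\lambda)D^{1/2}=\frac{qq^\top}{\lambda-1}+(I-A)^{-1}-I.
\]
For $v=(I-A)a$ we compute
\begin{align*}
(1+\rho)\re\big(v^*(I-A)^{-1}v\big)-\|v\|^2&=\rho\|a\|^2+(1-\rho)\re(a^*Aa)-\|Aa\|^2\\
&\ge\big(\rho-(1-\rho)\rho-\rho^2\big)\|a\|^2=0.
\end{align*}
The matrix $(I-A)^{-1}-I$ annihilates $q$ and preserves $q^\perp$. Hence
\[
D^{1/2}\big(\re K(\lambda)\big)D^{1/2}\succeq-\frac12qq^\top-\frac\rho{1+\rho}(I-qq^\top)=-D^{1/2}Q_\rho D^{1/2}.\qedhere
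\]
\end{proof}

For the upper bounds, put $Q=-K(-1)=D^{-1}(I+W)^{-1}W$.

\begin{lem}\label{lem-upper}
Let $\beta$ be admissible. Then $\beta\tau\le1$ for every real eigenvalue $\tau$ of $\Lambda Q$, and $\beta L_kW_{kk}\le4p_k$ for every $k$.
\end{lem}

\begin{proof}
Let $M$ satisfy \eqref{eq-fdi}. If $\Lambda Qv=\tau v$ with $v\ne0$, then $H_\beta(-1)v=(1-\beta\tau)\Lambda^{-1}v$. Since $M(-1)$ is a positive diagonal matrix, \eqref{eq-fdi} gives $\beta\tau\le1$.

For the second claim, consider
\[
\varphi(\zeta)=L_k\big(H_\beta(1/\zeta)\big)_{kk}=1+\frac{\beta L_kW_{kk}}{p_k}\zeta+O(\zeta^2).
\]
This is a nonconstant rational function whose only pole in the closed unit disc is $1$. By \eqref{eq-K}, its real part is bounded below in the disc. Since $\re M_k>0$, the $(k,k)$ entry of \eqref{eq-fdi} shows that $\varphi$ takes no value in $(-\infty,0)$ on $\T\setminus\{1\}$.

The set of negative values taken by $\varphi$ in the open disc is therefore bounded and relatively closed in $(-\infty,0)$. It is also open, by the open mapping theorem, so it is empty. By openness, $\varphi$ does not take the value $0$ there either. Thus $\sqrt\varphi$ is analytic in the disc, has positive real part and equals $1$ at the origin. Carath\'eodory's inequality bounds its derivative at the origin by $2$, so $\varphi'(0)\le4$.
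\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-eval}]
Let $S(\alpha)$ be the left side of \eqref{eq-arho}. With $h_k=\alpha L_k/p_k$,
\[
S(\alpha)=\sum_k\frac{\pi_kh_k}{1+\rho-\rho h_k}.
\]
On the interval of $\alpha\ge0$ where all denominators are positive, $S$ increases strictly from $0$ to $\infty$. At $\alpha=\alpha_0$ we have $\max_kh_k=2$. So $\alpha_0$ lies in this interval and $S(\alpha_0)\le2/(1-\rho)$, with equality exactly when all $h_k$ equal $2$. Hence $\alpha_\rho\ge\alpha_0$, and the inequality is strict unless the ratios $L_k/\pi_k$ are equal.

The diagonal matrix $\Delta=\Lambda^{-1}-\frac{\alpha_\rho\rho}{1+\rho}D^{-1}$ is positive definite. Put $b=\frac{\alpha_\rho(1-\rho)}{2n(1+\rho)}$. Then
\[
\Lambda^{-1}-\alpha_\rho Q_\rho=\Delta-b1_n1_n^\top,\qquad b\,1_n^\top\Delta^{-1}1_n=\frac{1-\rho}2S(\alpha_\rho)=1.
\]
By the Cauchy--Schwarz inequality this matrix is positive semidefinite, and it annihilates $\Delta^{-1}1_n$. Therefore
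\begin{equation}\label{eq-eig}
1/\alpha_\rho=\lambda_{\max}(\Lambda Q_\rho).
\end{equation}
By Lemma \ref{lem-lower}, $\alpha_\rho$ is admissible with $M=I$. Together with Lemma \ref{lem-upper}, this proves (1).

If the ratios $L_k/\pi_k$ are equal, then $\Lambda=(2/\alpha_0)D$ and $\Lambda Q\pi=\pi/\alpha_0$. Lemma \ref{lem-upper} gives $\alpha_*\le\alpha_0$, which completes (2).

Under the assumptions of (3), the matrix $\tilde W=D^{-1/2}WD^{1/2}$ is symmetric with eigenvalues in $[0,1]$. We have
\[
D^{1/2}K(\lambda)D^{1/2}=(\lambda I-\tilde W)^{-1}\tilde W,\qquad D^{1/2}QD^{1/2}=(I+\tilde W)^{-1}\tilde W.
\]
Since $\re\frac s{\lambda-s}\ge-\frac s{1+s}$ for $s\in[0,1]$ and $\lambda\in\T\setminus\{1\}$, it follows that $\re K(\lambda)\succeq-Q$. So $1/\lambda_{\max}(\Lambda Q)$ is admissible with $M=I$. By Lemma \ref{lem-upper}, no larger number is admissible.

Finally, for $W=\rho I+(1-\rho)\pi1_n^\top$ we have $\tilde W=qq^\top+\rho(I-qq^\top)$, with $q$ as in Lemma \ref{lem-lower}. Then $Q=Q_\rho$, and \eqref{eq-eig} gives $\alpha_*=\alpha_\rho$.
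\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}(3)]
The three assertions follow from parts (1), (2) and (3) of Theorem \ref{thm-eval}, respectively.
\end{proof}

\section{An example}\label{sec-7}

We show that $\alpha_*/\alpha_0$ is unbounded even when all $L_k$ equal $L$ and each agent splits its mass equally among itself and its out-neighbors.

Let $n\ge3$. From the complete directed graph, remove the edges from the agents $3,\dots,n$ to agent $1$. Then $W_{ij}=1/n$ for $j\le2$. For $j\ge3$ we have $W_{1j}=0$, and $W_{ij}=1/(n-1)$ when $i\ge2$. One checks that
\[
\pi=\frac{(1,n-1,\dots,n-1)^\top}{(n-1)^2+1},\qquad\alpha_0=\frac{2n}{((n-1)^2+1)L}.
\]
The matrix $W$ has rank two, so $V$ has rank one. Its trace is $s=\frac{n-2}{n(n-1)}\in(0,\frac16]$, and hence $K_0(\lambda)=D^{-1}V/(\lambda-s)$.

The entries of $D^{-1}V$ are $W_{ij}/p_i-1/n$. The entries $(1,1)$ and $(1,2)$ lie in $[0,1]$. All others have modulus at most $1/n$, because $p_i\ge1$ for $i\ge2$. Thus $\|D^{-1}V\|\le\sqrt3$, and by \eqref{eq-K}
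\[
\re K(\lambda)\succeq-\Big(\frac12+\frac{6\sqrt3}5\Big)I\succeq-3I.
\]
So $1/(3L)$ is admissible with $M=I$. Using Theorem \ref{thm-eval}(1) with $k=1$ for the upper bound, we conclude that
\[
\frac1{3L}\le\alpha_*\le\frac8L,\qquad\text{whereas}\qquad\alpha_0\sim\frac2{nL}\quad\text{as }n\to\infty.
\]

\medskip
\noindent\textbf{Note on the radius.} For symmetric doubly stochastic weights, strongly convex local costs and small stepsizes, a radius of the order in \eqref{eq-main} is implicit in A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi and S. U. Stich, \emph{A unified theory of decentralized SGD with changing topology and local updates}, ICML (2020).

\end{document}
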